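# FROST: Multi-Copy Parameter Freezing for Full Gradients in Large-Scale VQE, at a Cost Set by Energy Fluctuation and Prediction Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter freezing saves measurements in a variational quantum eigensolver (VQE) by skipping gradient components that are predicted to be small. Checking such a prediction by parameter shift costs as much as measuring the whole gradient. We remove this obstacle on a noiseless quantum computer that knows the gates of the circuit and can measure many copies of its output jointly.

Consider any circuit with $P$ Pauli or Givens rotations, a block-encoded Hamiltonian, and any prediction $\mathbf h$ of the gradient $\mathbf g$. Our algorithm returns every component of $\mathbf g$ to accuracy $\varepsilon$ at the cost of $\tilde O((\sigma+\|\mathbf g-\mathbf h\|_2+\varepsilon)/\varepsilon^2)$ circuit runs, where $\sigma$ is the standard deviation of the energy. Apart from these quantities, $P$ enters the number of runs only through logarithms, and the classical processing is efficient. A query lower bound matches this cost up to logarithms when $\sigma$ and $\|\mathbf g-\mathbf h\|_2$ share a bound $\gamma\in[2\varepsilon,1]$ and $P\ge\gamma^2/4\varepsilon^2$.

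As a consequence, gradient descent has backpropagation scaling in the amortized sense. If the gradient is $(1/\eta)$-Lipschitz, then $T\ge1/\eta$ steps of size $\eta$, each with a full $\varepsilon$-accurate gradient, cost $\tilde O(\varepsilon^{-2})$ runs per step.

## 1 Introduction

The parameter-shift rule estimates a VQE gradient one component at a time, so its cost grows linearly with the number of parameters. Peng et al. [1] observed that many components stay small along a training trajectory. Their method, TITAN, trains a network to predict these components and freezes the corresponding parameters.

Two difficulties remain. The predicted mask carries no guarantee, and every parameter left active still needs its own measurements. This raises the question of what a prediction can save when the resulting gradient must be correct.

**Setting.** Let
$$U(\boldsymbol\theta)=W_PR_P\cdots W_1R_1W_0,\qquad R_j=e^{-i\theta_jA_j/2},\qquad |\psi\rangle=U(\boldsymbol\theta)|0\rangle .$$
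The $W_j$ are arbitrary known circuits on $N$ qubits. Each $A_j$ is a Pauli string, or acts on $O(1)$ qubits and has spectrum in $\{-1,0,1\}$.

The Hamiltonian is given by a known circuit $O_H$ with $(\langle0|\otimes I)O_H(|0\rangle\otimes I)=H$, so $\|H\|\le1$. A Pauli sum whose coefficients have $\ell_1$-norm one is the standard example. Write
$$f=\langle\psi|H|\psi\rangle,\qquad \mathbf g=\nabla f,\qquad \sigma=\|(H-f)\psi\|\le1 .$$

Let $G$ bound the number of qubits and elementary gates in $U$ and $O_H$ together. The notation $\tilde O$ hides powers of $\log(P/\varepsilon\delta)$, where $\delta$ is the failure probability. An algorithm *costs $\tilde O(R)$ runs* if it uses $\tilde O(RG)$ gates and $\tilde O(RG+\mathrm{poly}(1/\varepsilon))$ classical operations, and applies $O_H$ at most $\tilde O(R)$ times. Controlled, inverted and real-encoded applications are included in this count.

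Our algorithm is called FROST, for Freezing with Reverse-Order Soft Thresholds.

**Theorem 1 (Certified freezing).** *Let $\varepsilon,\delta\in(0,1/2)$ and $\mathbf h\in[-1,1]^P$. For every circuit as above and every $\boldsymbol\theta$, FROST outputs a vector $\hat{\mathbf g}$ such that, with probability at least $1-\delta$:*

1. *$\|\hat{\mathbf g}-\mathbf g\|_\infty\le\varepsilon$.*
2. *If $\hat g_j\ne h_j$, then $|\hat g_j-h_j|\ge\varepsilon/8$ and $\hat g_j$ lies between $h_j$ and $g_j$.*
3. *With $k=\#\{j:\hat g_j\neq h_j\}$, the cost is $\tilde O(R)$ runs, where*
$$R=\frac{\sigma}{\varepsilon^2}+\frac{\sqrt{k+1}}{\varepsilon}\;\le\;\frac{\sigma+8\|\mathbf g-\mathbf h\|_2+\varepsilon}{\varepsilon^2}.\tag{1}$$
*At most $\tilde O((\sigma+\varepsilon)R)$ copies of the circuit's registers are held at once.*

*The algorithm needs no prior bound on $\sigma$, $k$ or $\|\mathbf g-\mathbf h\|_2$.*

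A poor prediction therefore raises the cost but does not harm accuracy. With $\mathbf h=\mathbf 0$, the support of $\hat{\mathbf g}$ is a certified mask, and the cost is governed by the gradient norm. This norm cannot stay large along a descent trajectory, because the energy is bounded below.

**Theorem 2 (Amortized backpropagation scaling).** *Suppose that $\nabla f$ is $(1/\eta)$-Lipschitz in the Euclidean norm. From any $\boldsymbol\theta_0$ one can perform $T$ steps $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta\hat{\mathbf g}_t$ such that, with probability at least $1-\delta$, every step satisfies $\|\hat{\mathbf g}_t-\nabla f(\boldsymbol\theta_t)\|_\infty\le\varepsilon$, the energy never increases, and the total cost is*
$$\tilde O\!\left(\frac{T'+\sqrt{T'/\eta}}{\varepsilon^2}\right)\text{ runs},\qquad T'=\min\{T,\varepsilon^{-2}\},\tag{2}$$
*plus $O(TP)$ arithmetic operations. If $\eta T\ge1$, this is $\tilde O(\varepsilon^{-2})$ runs per step.*

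Up to logarithms, $\varepsilon^{-2}$ is the usual shot budget for estimating the energy alone. The factor $\sigma$ in Eq. (1) gives a further saving near an eigenstate, which Corollary 4 uses.

**Theorem 3 (Lower bounds).** *Consider estimating $\mathbf g$ to $\ell_\infty$-error $\varepsilon\le1/6$ with probability $2/3$, for a known circuit, an unknown $H$, and the prediction $\mathbf h=\mathbf 0$.*

1. *Let $2\varepsilon\le\gamma\le1$ and $P\ge\gamma^2/4\varepsilon^2$. Under the promise $\sigma,\|\mathbf g\|_2\le\gamma$, every quantum algorithm needs $\Omega(\gamma/\varepsilon^2)$ queries to $O_H$ in the worst case.*
2. *Assume $\sigma\le3\varepsilon$ and that $\mathbf g$ has at most one nonzero component. A method that only sees $\pm1$ shots of mean $f(\boldsymbol\theta')$, at adaptively chosen $\boldsymbol\theta'$, needs $\Omega(P/\varepsilon^2)$ shots in the worst case. A method that only queries $|\boldsymbol\theta'\rangle\mapsto e^{\pm if(\boldsymbol\theta')}|\boldsymbol\theta'\rangle$ needs $\Omega(\sqrt P/\varepsilon)$ queries.*

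FROST costs $\tilde O(\gamma/\varepsilon^2)$ runs in the first case and $\tilde O(1/\varepsilon)$ in the second.

Table 1: Runs for one full gradient of a general circuit, with logarithms omitted. Here $k$ counts the components in which the prediction is wrong by $\Omega(\varepsilon)$.

| Method | Runs | For a unit-norm gradient and $\mathbf h=\mathbf 0$ |
|---|---|---|
| Parameter shift | $P/\varepsilon^2$ | $P/\varepsilon^2$ |
| Coherent gradient estimation [3, 4] | $\sqrt P/\varepsilon$ | $\sqrt P/\varepsilon$ |
| Abbas et al. [2], with classical time exponential in $N$ | $N/\varepsilon^4$ | $N/\varepsilon^4$ |
| Threshold search [5] in the sweep of [2], with restarts | $(k+1)/\varepsilon^2$ | $1/\varepsilon^4$ |
| **FROST** | $\sigma/\varepsilon^2+\sqrt{k+1}/\varepsilon$ | $1/\varepsilon^2$ |

**Idea of the proof.** We carry many copies backwards through the circuit and test each component against its prediction. A test whose answer is almost certain leaves the copies almost unchanged, so correctly frozen parameters use up no copies. The other tests do disturb the state. We encode the gradient so that all nested commutators of the tested observables, up to logarithmic depth, have mean zero. The disturbance then has almost no effect on later tests.

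## 2 Related Works

### 2.1 (i) Parameter-Space Reduction

**Pruning and prediction.** QAdaPrune [12] removes parameters during training, and TITAN [1] predicts a mask beforehand. Their savings are established empirically. Any gradient predictor can supply $\mathbf h$ in Theorem 1.

**Structured circuits.** Commuting-block circuits [9] and several recent architectures [10, 11] allow many derivatives to be measured together. They obtain this saving by restricting the ansatz.

### 2.2 (ii) Gradient Estimation for General Circuits

**Coherent methods.** Gilyén, Arunachalam and Wiebe [3] and Huggins et al. [4] use $\tilde O(\sqrt P/\varepsilon)$ runs. Since $k\le P$, our bound exceeds theirs by at most the term $\sigma/\varepsilon^2$.

**Quantum backpropagation.** Abbas et al. [2] introduced the multi-copy sweep through the circuit on which we build. They predict components with an exponentially large classical description of the state, and they ask whether cheaper approximate models could replace it. Theorem 1 bounds the cost of using any precomputed prediction.

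### 2.3 (iii) Gentle Measurement

**Threshold search.** Aaronson and Rothblum [7] and Bădescu and O'Donnell [5] developed noisy threshold measurements on many copies. Restarting such a search after every correction already gives polylogarithmic dependence on $P$, at cost $\tilde O((k+1)/\varepsilon^2)$. Our main technical contribution is to replace $k/\varepsilon^2$ by $\sqrt k/\varepsilon$. Both the match with Theorem 3 and the per-step cost in Theorem 2 rely on this.

**Preserving means.** Sinha [6] observed that it suffices to preserve expectation values rather than the state. He obtained efficient shadow tomography of $P$ observables from $\tilde O(\sqrt P/\varepsilon^2)$ copies, and we adopt his viewpoint. A recent preprint gives shadow tomography in polynomial time [8]. Polynomial time does not by itself give a small number of passes through a circuit, which is the resource counted here.

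### 2.4 (iv) Borrowed Techniques

Cancelling back-action with a conjugate system goes back to quantum-mechanics-free subsystems [15], and conjugate states are known to help in learning [17]. We use the real encoding of [16]. Our signed labels play the role of the high-order finite differences in [3]. Charging uncertain threshold tests to successful ones is an idea from differential privacy [13, 14]. Rescaling the residual $(H-f)\psi$ follows the zero-variance principle [19] and amplified amplitude estimation [23].

**Take-away.** To our knowledge, no earlier method attains Eq. (1) or Eq. (2). The main new step is Lemma 3, which controls the cumulative effect of nonlinear threshold measurements.

## 3 FROST Implementation Details

We use three standard results.

- **Amplitude estimation [20].** Suppose a circuit prepares a unit vector whose flagged component has norm $a$. Then $O(\varepsilon^{-1}\log(1/\delta))$ uses of the circuit and its inverse estimate $a$ to within $\varepsilon$, with failure probability $\delta$.
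- **Amplitude multiplication [21, Theorem 30].** If $\Gamma>1$ and $\Gamma a\le1/2$, then $O(\Gamma\log(\Gamma/\varepsilon'))$ uses prepare a unit vector whose flagged component is the original one times a factor in $[\Gamma(1-\varepsilon'),\Gamma(1+\varepsilon')]$. The circuit is efficiently computable.
- **Riesz's formula [18].** Let $x_a=(2a-1)\pi/2Q$. Every trigonometric polynomial $t$ of degree at most $Q$ satisfies
$$t'(0)=\frac1{4Q}\sum_{a=1}^{2Q}\frac{(-1)^{a+1}\,t(x_a)}{\sin^2(x_a/2)}.\tag{3}$$

For a sufficiently large absolute constant $C_0$, set
$$m=\Big\lceil C_0\log_2\frac{P}{\varepsilon\delta}\Big\rceil,\qquad \rho=\frac{\varepsilon}{8m},\qquad Q=\Big\lceil2\log_2\frac{256m}{\varepsilon}\Big\rceil .$$

**Rescaled Residual.** Use amplitude estimation on a Hadamard test to find $\hat E\in[-1,1]$ with $|\hat E-f|\le\varepsilon$. One call to $O_H$ block-encodes $(H-\hat E)/2$. We can therefore also find $\hat\nu\ge0$ within $\varepsilon$ of $\nu=\|(H-\hat E)\psi\|\le\sigma+\varepsilon$. Both estimates cost $\tilde O(1/\varepsilon)$ runs. Put
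$$s=\min\{2,\,2(\hat\nu+\varepsilon)\},\qquad\text{so that}\qquad 2\varepsilon\le s\le2\sigma+6\varepsilon .$$

If $s<2$, then $\nu\le s/2$, and we apply amplitude multiplication with $\Gamma=2/s$. If $s=2$, no amplification is needed. In either case $\tilde O(1/s)$ runs prepare
$$|\lambda\rangle=|0\rangle_{\rm flag}\otimes\frac{(H-\hat E)|\psi\rangle}{s}+|\!\perp\rangle,$$
where $|\!\perp\rangle$ has no component with flag zero. The amplification error changes this vector by $O(\varepsilon')$, and we account for it at the end of Section 4.

**Gradient as an Expectation Value.** Let $U_{>j}=W_PR_P\cdots R_{j+1}W_j$ and $\tilde A_j=U_{>j}A_jU_{>j}^\dagger$. Then $\partial_j\psi=-\frac i2\tilde A_j\psi$. Since $\langle\psi|\tilde A_j|\psi\rangle$ is real,
$$g_j=\operatorname{Im}\langle\psi|H\tilde A_j|\psi\rangle=\operatorname{Im}\langle\psi|(H-\hat E)\tilde A_j|\psi\rangle .$$
In particular $|g_j|\le1$. With one control qubit, define
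$$|\chi\rangle=\frac{|0\rangle|\lambda\rangle+|1\rangle|0\rangle_{\rm flag}|\psi\rangle}{\sqrt2},\qquad F_j=Y\otimes I_{\rm flag}\otimes\tilde A_j .$$
Then $\langle\chi|F_j|\chi\rangle=g_j/s$.

**Real Form and Signed Labels.** With one more qubit, put
$$v^{\mathbb R}=|0\rangle\operatorname{Re}v+|1\rangle\operatorname{Im}v,\qquad M^{\mathbb R}=I\otimes\operatorname{Re}M-iY\otimes\operatorname{Im}M .$$
This encoding respects products. It sends a Hermitian matrix to a real symmetric matrix with the same spectrum and the same expectation values. Applied gate by gate, it has constant overhead.

Each copy also receives an independent classical label $a\in\{1,\dots,2Q\}$. The label has probability $\pi_a$ and value $c_a$, where
$$\pi_a=\frac1{4Q^2\sin^2(x_a/2)},\qquad c_a=(-1)^{a+1}\sin x_a .$$
Applying Eq. (3) to $\sin Qx$ and to odd powers of $\sin x$ gives
$$\sum_a\pi_a=1,\qquad\sum_a\pi_ac_a=\frac1Q,\qquad\sum_a\pi_ac_a^{\,p}=0\quad(p\text{ odd},\ 3\le p\le Q).\tag{4}$$

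All operations below are diagonal in the labels, so we may purify the labels in the analysis. One copy and its observables are then
$$|\phi\rangle=\sum_a\sqrt{\pi_a}\,|a\rangle\otimes|\chi^{\mathbb R}\rangle,\qquad B_j=\operatorname{diag}(c_a)\otimes F_j^{\mathbb R}.$$
They satisfy $\|B_j\|\le1$ and $\mu_j:=\langle\phi|B_j|\phi\rangle=g_j/(sQ)$.

**Soft Threshold Tests.** For a one-copy operator $M$, write $\overline M=\frac1n\sum_{i=1}^nM^{(i)}$ for its average over $n$ copies. Let $S_j=\overline{B_j}$, and set
$$\Delta=\frac{\rho}{2sQ},\qquad b=\frac m\Delta .$$
We have $\varepsilon/(32mQ)\le\Delta\le1$. Since $2^{Q/2}\ge256m/\varepsilon$ and $2^{Q/2}\ge Q$, it follows that
$$2^{-Q}\le\Delta/8.\tag{5}$$

The test $(j,\tau)$ asks whether $g_j>\tau$. It applies the isometry $V=|0\rangle\otimes v_0(S_j)+|1\rangle\otimes v_1(S_j)$ and measures the new qubit. Here, with $u=\tau/(sQ)$,
$$v_0(x)=\big(1+e^{2b(x-u)}\big)^{-1/2},\qquad v_1(x)=\big(1+e^{-2b(x-u)}\big)^{-1/2},$$
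so that $v_0^2+v_1^2=1$. Outcome 1 means yes. A test is *borderline* if $|g_j-\tau|<\rho$, which is equivalent to $|\mu_j-u|<2\Delta$. Otherwise it is *clear*.

**Keeping or Correcting a Prediction.** For coordinate $j$, draw $\xi_j\in\{0,\dots,m\}$ independently, with $\Pr[\xi_j=i]=2^{-i-1}$ for $i<m$ and $\Pr[\xi_j=m]=2^{-m}$. The *levels* of coordinate $j$ are
$$r_j=\frac\varepsilon2-2\rho\xi_j\in\Big[\frac\varepsilon4,\frac\varepsilon2\Big]\qquad\text{and}\qquad\frac{i\varepsilon}2\quad(2\le i\le\lceil4/\varepsilon\rceil).$$

For each level $r$, perform the tests $(j,h_j+r)$ and $(j,h_j-r)$. The level *fires* with sign $+$ if the first answer is yes, and with sign $-$ if the second answer is no.

If no level fires, output $\hat g_j=h_j$. Otherwise call $j$ a *hit*, take the largest level $r$ that fired, and output $\hat g_j=h_j\pm(r-\rho)$ with its sign.

**Backward Passes.** A pass with budget $K$ prepares
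$$n_K=\Big\lceil\frac{1024\,m}{\Delta^2}+\frac{17\,m^{3/2}\sqrt{3K+2m}}{\Delta}\Big\rceil\tag{6}$$
fresh copies. It undoes the gates of $U$, in real form, one at a time on the system register of every copy. Once $U_{>j}^\dagger$ has been applied, $B_j$ has become $\operatorname{diag}(c_a)\otimes(Y\otimes I\otimes A_j)^{\mathbb R}$. At that point the pass processes coordinate $j$, unless an earlier pass has done so.

A pass ends after its $K$-th hit or after coordinate 1. FROST uses the budgets $K=1,2,4,\dots$ until all coordinates are processed.

## 4 Proof for Theorem 1

We first establish five lemmas. Throughout, we condition on the success of the two initial estimates. We work in the frame of the circuit output, where a pass is a sequence of tests applied to $\phi^{\otimes n}$.

**Lemma 1.** *Let $M=[\cdots[[B_l,B_{j_1}],B_{j_2}],\dots,B_{j_p}]$ be a nested commutator of depth $p$. Then $\|M\|\le2^p$, and $\langle\phi|M|\phi\rangle=0$ whenever $1\le p<Q$.*

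*Proof.* The norm bound follows from $\|B_j\|\le1$. For odd $p$, the matrix $M$ is real and antisymmetric, and $\phi$ is real, so the mean vanishes. For even $p$, the mean contains the factor $\sum_a\pi_ac_a^{p+1}$, which vanishes by Eq. (4). ∎

**Lemma 2.** *Let $\ell\le m\le n$. Let $M_1,\dots,M_\ell$ be one-copy operators, not necessarily Hermitian, with $\|M_i\|\le2$ and $\langle\phi|M_i|\phi\rangle=0$. Then*
$$\big\|\overline{M_1}\cdots\overline{M_\ell}\,\phi^{\otimes n}\big\|\le\big(4\sqrt{m/n}\big)^\ell .$$

*Proof.* Expand the squared norm as $n^{-2\ell}$ times a sum over assignments of the $2\ell$ factors to copies. A term vanishes if some copy receives exactly one factor. Every other assignment uses at most $\ell$ copies, so there are at most $\binom n\ell\ell^{2\ell}\le(en\ell)^\ell$ such assignments. Each term has modulus at most $4^\ell$. The squared norm is thus at most $(4e\ell/n)^\ell\le(16m/n)^\ell$. ∎

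**Lemma 3 (Stability under tests).** *Let $\kappa\ge m$ and*
$$n\ge\frac{1024\,m}{\Delta^2}+\frac{17\,m^{3/2}\sqrt\kappa}{\Delta}.\tag{7}$$
*Let $\Psi$ be obtained from $\phi^{\otimes n}$ by applying the isometries of any fixed sequence of at most $\kappa$ tests. Then, for every $l$,*
$$\big\|\mathbf 1\big[|S_l-\mu_l|>\Delta\big]\,\Psi\big\|\le2^{-m}.$$

*Proof.* Put $X=S_l-\mu_l$, $\omega=4m/n$ and $D_j(O)=OS_j-S_jO$. For a vector $\Psi$ on the copies and any number of outcome qubits, define
$$\mathcal N(\Psi)=\sup_{p\ge0}\ \max_{j_1,\dots,j_p}\ \omega^{-p}\,\big\|D_{j_p}\cdots D_{j_1}(X^m)\,\Psi\big\| .$$
We bound the initial value of $\mathcal N$ and then its growth under one test.

*Initial value.* Each $D_j$ is a derivation, and $D_j(\overline M)=\frac1n\overline{[M,B_j]}$. Hence $D_{j_p}\cdots D_{j_1}(X^m)$ is a sum of $m^p$ ordered products
$$\Big(\frac4n\Big)^p\prod_{i=1}^m4^{-p_i}\overline{M_i},\qquad p_1+\dots+p_m=p .$$
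Here $M_i=B_l-\mu_l$ if $p_i=0$, and otherwise $M_i$ is a nested commutator of depth $p_i$.

By Lemma 1, each $4^{-p_i}M_i$ is the sum of a scalar of modulus at most $2^{-Q}$ and a mean-zero operator of norm at most 2. Expand each product accordingly and apply Lemma 2. With Eqs. (5) and (7), this gives
$$\mathcal N(\phi^{\otimes n})\le\big(4\sqrt{m/n}+2^{-Q}\big)^m\le(\Delta/4)^m.\tag{8}$$

*One test.* The map $v=(v_0,v_1)$ is analytic near the strip $|\operatorname{Im}x|\le\pi/4b$. On this strip $\operatorname{Re}e^{\pm2b(x-u)}\ge0$, so $\|v(x)\|\le\sqrt2$. For real $x$ and $i\ge1$, Cauchy's estimate gives
$$\frac{\|v^{(i)}(x)\|}{i!}\le\sqrt2\Big(\frac{4b}\pi\Big)^i\le(2b)^i .$$
Define $V_i=\frac1{i!}\sum_y|y\rangle\otimes v_y^{(i)}(S_j)$. Then $V_0=V$ and $\|V_i\|\le(2b)^i$. Differentiating $v_0^2+v_1^2=1$ shows that
$$V_0^\dagger V_1=0.\tag{9}$$

Let $O=D_{j_p}\cdots D_{j_1}(X^m)$. It is a sum of operators that each act on at most $m$ copies. Its block between eigenvalues $x$ and $x'$ of $S_j$ therefore vanishes unless $|x-x'|\le2m/n$. By Eq. (7),
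$$z:=2b\omega=\frac{8m^2}{n\Delta}\le\frac8{17}\sqrt{\frac m\kappa}\le\frac12 .\tag{10}$$
In particular $2m/n<\pi/4b$.

On each nonzero block we may thus expand $v(x')$ in its Taylor series about $x$. Since $D_j$ multiplies this block by $x'-x$, we obtain
$$(I\otimes O)V=\sum_{i\ge0}V_i\,D_j^{\,i}(O).$$
Apply both sides to $\Psi$. By definition, $\|D_j^{\,i}(O)\Psi\|\le\omega^{p+i}\mathcal N(\Psi)$. By Eq. (9), the terms $i=0$ and $i=1$ are orthogonal. Consequently,
$$\mathcal N(V\Psi)\le\Big(\sqrt{1+z^2}+\frac{z^2}{1-z}\Big)\mathcal N(\Psi)\le e^{3z^2}\mathcal N(\Psi).\tag{11}$$

*Conclusion.* Eq. (10) gives $3\kappa z^2\le\frac{192}{289}m\le m\ln2$. After at most $\kappa$ tests, Eqs. (8) and (11) yield
$$\|X^m\Psi\|\le\mathcal N(\Psi)\le2^m(\Delta/4)^m=(\Delta/2)^m .$$
The lemma follows because $\|\mathbf 1[|X|>\Delta]\Psi\|\le\Delta^{-m}\|X^m\Psi\|$. ∎

The next lemma shows that clear tests need not be counted in $\kappa$.

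**Lemma 4.** *Fix a list of $L$ tests, of which at most $\kappa$ are borderline. Assume $\kappa\ge m$ and Eq. (7). If the tests are performed in order on $\phi^{\otimes n}$, then all clear tests answer correctly, except with probability at most $4L\,2^{-m}$.*

*Proof.* Defer all measurements to the end. Define an ideal process that applies the true isometry at each borderline test, and simply appends the correct answer $|y\rangle$ at each clear test. Every intermediate state $\Psi$ of the ideal process satisfies the conclusion of Lemma 3.

Consider a clear test on coordinate $j$. If $|x-\mu_j|\le\Delta$, then $x$ is on the same side of $u$ as $\mu_j$, and $|x-u|\ge\Delta$. Hence $v_{1-y}(x)\le e^{-b\Delta}=e^{-m}$, and $\|v(x)-|y\rangle\|\le2e^{-m}$. For all other real $x$ this distance is at most 2. Therefore
$$\|V\Psi-|y\rangle\Psi\|\le2e^{-m}+2\cdot2^{-m}\le4\cdot2^{-m}.$$

Isometries preserve distances, so the true and ideal final states differ by at most $4L\,2^{-m}$ in norm. The ideal state has no component in which a clear test is wrong. ∎

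Put $d_j=g_j-h_j$, and call coordinate $j$ *sure* if $|d_j|\ge r_j+\rho$. This property depends on $\xi_j$ but not on any measurement outcome.

**Lemma 5.** *Scan the coordinates downwards from a fixed index, stopping at the $K$-th sure coordinate or at coordinate 1. Except with probability $(P+1)2^{-m}$, the scanned coordinates have at most $3K+2m$ borderline tests in total.*

*Proof.* The thresholds of one coordinate are at least $\varepsilon/2\ge2\rho$ apart, so at most one of its tests is borderline. If that test belongs to a level other than $r_j$, then $|d_j|>\varepsilon-\rho\ge r_j+\rho$, and the coordinate is sure.

Call $j$ *marginal* if $\big||d_j|-r_j\big|<\rho$ and $\xi_j<m$. The probability that some $\xi_j$ equals $m$ is at most $P2^{-m}$. Outside this event, every coordinate with a borderline test is sure or marginal.

At most one value $\xi_j=i$ makes $j$ marginal, and every larger value then makes it sure. Since $\Pr[\xi_j=i]=\Pr[\xi_j>i]$ for $i<m$,
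$$\Pr[j\text{ is marginal}]\le\Pr[j\text{ is sure}].$$
The two events are disjoint, and different coordinates are independent. Hence
$$Z=(3/2)^{\#\text{marginal}}\,(1/2)^{\#\text{sure}}$$
is a supermartingale along the scan, with initial value 1.

If the scan contains at least $2K+2m$ marginal coordinates, then its final value satisfies $Z\ge(9/4)^{K+m}2^{-K}\ge2^m$. By optional stopping and Markov's inequality, this has probability at most $2^{-m}$. ∎

*Proof of Theorem 1.*

**Success of a pass.** Condition on all earlier passes and consider a pass with budget $K$. Draw its variables $\xi_j$ in advance, and list all tests of the coordinates in the scan of Lemma 5. Given the $\xi_j$, this is a fixed list of length $L\le10P/\varepsilon$.

Apply Lemma 5, and then Lemma 4 with $\kappa=3K+2m$. If the whole list is performed, all its clear tests are correct except with probability $O(P2^{-m}/\varepsilon)$. In that event every sure coordinate is a hit, so the actual pass performs only an initial segment of the list. Hence all clear tests of the actual pass are correct.

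There are at most $\log_2P+2$ passes. For large $C_0$, their total failure probability is at most $\delta/2$.

**Accuracy.** Assume that all clear tests are correct. If level $r$ fires with sign $\pm$, then $\pm d_j>r-\rho>0$. If it does not, then $\pm d_j<r+\rho$. In particular, the two signs cannot both fire for one coordinate.

When no level fires, $|d_j|<\varepsilon/2+\rho\le\varepsilon$. Otherwise let $r$ be the largest level that fired. Consecutive levels differ by at most $3\varepsilon/4$, and the top level is at least $2\ge|d_j|$. Thus
$$\varepsilon/8\le r-\rho<\pm d_j<r+3\varepsilon/4+\rho .$$
Since $2\rho\le\varepsilon/4$, this proves items 1 and 2. Item 2 implies $k\le64\|\mathbf g-\mathbf h\|_2^2/\varepsilon^2$, which gives the inequality in Eq. (1).

**Cost.** Every pass except the last has exactly $K$ hits, so the last budget is at most $k+1$. Since $1/\Delta=\tilde O(s/\varepsilon)$, Eq. (6) shows that the total number of copies is
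$$\tilde O\Big(\frac{s^2}{\varepsilon^2}+\frac{s\sqrt{k+1}}\varepsilon\Big).$$
Preparing and sweeping one copy costs $\tilde O(1/s)$ runs. Together with $s\le2\sigma+6\varepsilon$, this gives the stated bounds on runs and memory.

It remains to implement the tests. At coordinate $j$, coherently add the eigenvalues of $(Y\otimes I\otimes A_j)^{\mathbb R}$ into $2Q$ counters, one for each label. The counters determine $S_j$. Each test is then one rotation controlled by the counters, which are uncomputed afterwards. A pass spends $\tilde O(n_KG+P/\varepsilon)$ gates and classical operations on this, which is within the bound.

Finally, give the initial estimates a total failure probability of $\delta/4$. Choose the precision of the amplitude multiplication, labels and rotations so that their combined effect on the output distribution is at most $\delta/4$. An inverse-polynomial precision in $P/\varepsilon\delta$ suffices, and costs only logarithmic factors. ∎

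## 5 FROST Along a Training Trajectory

Since $\|\partial_j\psi\|\le1/2$ and $\|\partial_j\partial_l\psi\|\le1/4$, we have $|\partial_j\partial_lf|\le1$. Hence
$$\|\nabla f(\boldsymbol\theta)-\nabla f(\boldsymbol\theta')\|_\infty\le\|\boldsymbol\theta-\boldsymbol\theta'\|_1.\tag{12}$$

### 5.1 Gradient Descent

*Proof of Theorem 2.* Let $\varepsilon_0=\varepsilon/2$ and $J=\lfloor1+2048/\varepsilon_0^2\rfloor$. Call FROST with $\mathbf h=\mathbf 0$, accuracy $\varepsilon_0$ and failure probability $\delta/J$. Reuse its output while the iterate is at $\ell_1$-distance less than $\varepsilon_0/32$ from the point of the call, and then call it again. With probability at least $1-\delta$, none of the first $J$ calls fails.

Consider any step that uses one of these calls. By Eq. (12), its gradient error is at most $\varepsilon$. By item 2 of Theorem 1, every nonzero component has $|\hat g_{t,j}|\ge\varepsilon_0/8$ and
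$$\frac{\partial_jf(\boldsymbol\theta_t)}{\hat g_{t,j}}\ge1-\frac{\varepsilon_0/32}{\varepsilon_0/8}=\frac34 .$$
The Lipschitz assumption now gives
$$f(\boldsymbol\theta_{t+1})\le f(\boldsymbol\theta_t)-\eta\langle\nabla f(\boldsymbol\theta_t),\hat{\mathbf g}_t\rangle+\frac\eta2\|\hat{\mathbf g}_t\|_2^2\le f(\boldsymbol\theta_t)-\frac\eta4\|\hat{\mathbf g}_t\|_2^2 .$$
Since $|f|\le1$, summing over these steps yields
$$\sum_t\|\hat{\mathbf g}_t\|_2^2\le8/\eta.\tag{13}$$

We also have $\|\hat{\mathbf g}_t\|_1\le8\|\hat{\mathbf g}_t\|_2^2/\varepsilon_0$, so the total $\ell_1$-length of these steps is at most $64/\varepsilon_0$. A $(J+1)$-th call would require length at least $J\varepsilon_0/32>64/\varepsilon_0$. Hence there are at most $\min\{T,J\}=O(T')$ calls.

Let $k_i$ be the support size returned by call $i$. Each output is used at least once, so Eq. (13) gives $\sum_ik_i\le512/(\eta\varepsilon_0^2)$. By Theorem 1 and the Cauchy–Schwarz inequality, the total cost is
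$$\sum_i\tilde O\Big(\frac1{\varepsilon^2}+\frac{\sqrt{k_i}}\varepsilon\Big)=\tilde O\Big(\frac{T'+\sqrt{T'/\eta}}{\varepsilon^2}\Big).\qquad∎$$

**Discussion.** The iteration is a masked update of the kind used to record freezing trajectories in [1]. Here the mask is certified at every step, since a frozen parameter has gradient at most $\varepsilon$ in magnitude. Reactivation therefore needs no separate monitoring. The proof uses the Lipschitz bound only along the steps actually taken.

### 5.2 High-Precision Ground-State Search

Near the ground state, the accuracy $\varepsilon$ must shrink, but $\sigma$ shrinks with it.

**Corollary 4.** *Let $E_0$ be the ground energy. Suppose that, for a known $\alpha\in(0,1]$,*
$$\|\nabla f(\boldsymbol\theta)\|_\infty^2\ge\alpha\,(f(\boldsymbol\theta)-E_0)\quad\text{whenever }f(\boldsymbol\theta)\le f(\boldsymbol\theta_0).$$
*For $\zeta\in(0,1)$, one can reach $f-E_0\le\zeta$ with probability $1-\delta$ in $\tilde O(\alpha^{-2}\zeta^{-1/2})$ runs. The cost conventions apply with $\varepsilon=\Theta(\sqrt{\alpha\zeta})$.*

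*Proof.* Use stages $\varepsilon=1/4,1/8,\dots$. Within a stage, repeatedly run FROST with $\mathbf h=\mathbf 0$, stopping after its first pass. If the pass finds a hit $j$, replace $\theta_j$ by $\theta_j-\hat g_j$. This lowers $f$ by at least $\hat g_j^2/2\ge\varepsilon^2/128$. If it finds none, then $\|\nabla f\|_\infty\le\varepsilon$ and the stage ends with $f-E_0\le\varepsilon^2/\alpha$.

Every stage thus starts with $f-E_0\le32\varepsilon^2/\alpha$ and has $O(1/\alpha)$ passes. Moreover,
$$\sigma^2\le\|(H-E_0)\psi\|^2\le2(f-E_0).$$
Each pass therefore costs $\tilde O(\sigma/\varepsilon^2+1/\varepsilon)=\tilde O(\alpha^{-1/2}\varepsilon^{-1})$ runs. Stop after the first stage with $\varepsilon^2\le\alpha\zeta$. Summing over the stages, and dividing $\delta$ among the passes, gives the claim. ∎

The same coordinate steps cost $\tilde O(P\alpha^{-2}\zeta^{-1})$ runs with parameter shift, and $\tilde O(\sqrt P\,\alpha^{-3/2}\zeta^{-1/2})$ runs with [3, 4].

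## 6 Proof for Theorem 3

Take $|\psi(\boldsymbol\theta)\rangle=\bigotimes_{j=1}^P\mathrm{RY}(\theta_j)|0\rangle$, and let $|e_j\rangle$ be the basis state with a single 1 at position $j$. For $w\in\mathbb R^P$ with $\|w\|_2\le1$, define
$$|w\rangle=\sum_jw_j|e_j\rangle,\qquad H_w=|0\rangle\langle w|+|w\rangle\langle0| .$$
At $\boldsymbol\theta=\mathbf 0$ we have $\mathbf g=w$ and $\sigma=\|w\|_2$.

*Proof of item 1.* We use the adversary method [22]. Let $k=\lfloor\gamma^2/4\varepsilon^2\rfloor\ge1$. For $x\in\{\pm1\}^k$, let $w=2\varepsilon x$, padded with zeros. Then $a:=\|w\|_2\le\gamma$ is independent of $x$, and an $\varepsilon$-accurate gradient determines $x$.

Use the block-encoding
$$O_x=\begin{pmatrix}H_w&\sqrt{I-H_w^2}\\ \sqrt{I-H_w^2}&-H_w\end{pmatrix},\qquad \sqrt{I-H_w^2}=I-\frac{a^2|0\rangle\langle0|+|w\rangle\langle w|}{1+\sqrt{1-a^2}} .$$
It is real and equal to its inverse, so inverse and real-encoded queries add no power.

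Let $x^j$ be $x$ with sign $j$ flipped, let $w'$ be the corresponding vector, and put $\bar w=(w+w')/2$. Then
$$H_w-H_{w'}=4\varepsilon x_j\big(|e_j\rangle\langle0|+\text{h.c.}\big),\qquad |w\rangle\langle w|-|w'\rangle\langle w'|=4\varepsilon x_j\big(|e_j\rangle\langle\bar w|+\text{h.c.}\big).$$
With $\Pi_j=I\otimes|e_j\rangle\langle e_j|$, it follows that $O_x-O_{x^j}=\Pi_jM+M^\dagger\Pi_j$ for some $M$ with $\|M\|\le8\varepsilon$. The same holds for controlled queries.

Let $\Psi_x$ be the purified state of the algorithm. For uniformly random $x$, define
$$\Phi=\mathbb E_x\sum_{j\le k}\|\Psi_x-\Psi_{x^j}\|^2 .$$
Initially $\Phi=0$, and only queries change it. One query changes the term $(x,j)$ by at most
$$2\big|\langle O_x\Psi_x|(O_{x^j}-O_x)\Psi_{x^j}\rangle\big|\le16\varepsilon\big(\|\Pi_jO_x\Psi_x\|+\|\Pi_j\Psi_{x^j}\|\big).$$

The projectors $\Pi_j$ are mutually orthogonal, and $x^j$ is uniform when $x$ is. By the Cauchy–Schwarz inequality, one query increases $\Phi$ by at most $32\varepsilon\sqrt k$.

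At the end, the states for distinct inputs have trace distance at least $1/3$, so $\Phi\ge k/9$. The number of queries is therefore at least $\sqrt k/(288\varepsilon)=\Omega(\gamma/\varepsilon^2)$. ∎

*Proof of item 2.* The algorithm must distinguish $w=0$ from each $w=3\varepsilon e_j$. The first instance has $f\equiv0$. Instance $j$ has energy $f_j=6\varepsilon\langle0|\psi\rangle\langle e_j|\psi\rangle$, so $\sum_jf_j^2\le9\varepsilon^2$ at every parameter value.

For one shot, the relative entropy of the zero instance with respect to instance $j$ is $-\frac12\ln(1-f_j^2)\le f_j^2$, because $|f_j|\le1/2$. By the chain rule, the $P$ relative entropies after $n$ shots sum to at most $9\varepsilon^2n$. By Pinsker's inequality, each must be at least $2/9$. Hence $n\ge2P/(81\varepsilon^2)$.

For phase queries we follow the hybrid argument of [3]. Let $\Psi^{(t)}$ be the state before query $t$ on the zero instance. After $n$ queries,
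$$\frac P9\le\sum_j\|\Psi_j-\Psi_0\|^2\le n\sum_{t=1}^n\sum_j\big\|(e^{if_j}-1)\Psi^{(t)}\big\|^2\le9\varepsilon^2n^2 .$$
Thus $n\ge\sqrt P/(9\varepsilon)$. ∎

## 7 Limitations

FROST assumes noiseless gates and joint operations on many copies, so it is an algorithm for fault-tolerant hardware. The real encoding requires a known preparation circuit, which excludes unknown quantum input data. Accuracy is additive, componentwise, and relative to the normalization of the block-encoding.

We do not obtain backpropagation scaling for every individual gradient, since $\|\mathbf g\|_2$ can be of order $\sqrt P$. For the same reason, the step size allowed in Theorem 2 can be as small as $1/P$. Our matching lower bound is a query bound for $\gamma\le1$, and we make no optimality claim for larger prediction errors. Finally, the results concern measurement cost. They do not remove barren plateaus or poor local minima, and Corollary 4 assumes that these are absent.
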